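# Nonparametric Pricing Bandits under Shocks to Level, Dispersion and Market Size

Claude

*Autonomous unpublished manuscript*

## EC.1 Time Varying Demand with an Unknown Shape

This section describes the model and states the results. Weaver et al. (2025, Section EC.5.3) simulate a market in which the distribution of willingness to pay (WTP) moves at the start of each season. They compare keeping all past data with resetting the experiment, and neither choice dominates. Behind this comparison lies a general question: how much of what a firm has learned about a demand curve is still useful after the curve moves? We answer it for every combination of three basic shocks, assuming nothing about the shape of the curve except monotonicity.

Let $\xi\in[0,1]$ have an arbitrary unknown distribution. Consumer $t$ is in the market with probability $\alpha_t$, and if so has WTP $\mu_t+\sigma_t\xi_t$, where $\xi_t$ is an independent copy of $\xi$. Demand is

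$$D_t(p)=\alpha_t\,\mathbb P(\mu_t+\sigma_t\xi\ge p). \tag{EC.1}$$

We call $\mu_t\in[0,\frac12]$ the *level*, $\sigma_t\in[\frac14,\frac12]$ the *dispersion* and $\alpha_t\in[\frac12,1]$ the *market size*. A parameter that does not vary is set to $\mu=0$, $\sigma=\frac12$ or $\alpha=1$. The firm posts $p_t\in[0,1]$ and sees only whether a purchase occurs. Its regret is

$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Big[\max_p pD_t(p)-p_tD_t(p_t)\Big].$$

Throughout, $c$, $C$ and $\lesssim$ involve only absolute constants, and $\tilde O$ also hides logarithmic factors. We write $\lfloor q\rfloor_a$ for $q$ rounded down to a multiple of $a$.

### EC.1.1 Announced Seasons

Suppose the parameters are fixed in advance and are constant within each of at most $S\le T$ seasons. The firm knows $S$, $T$ and which parameters vary. It is told when a season begins, but not the new parameter values.

THEOREM EC.1. *Up to logarithmic factors, the minimax regret is as follows.*

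| Parameters that vary | Minimax regret |
|---|---|
| None, or market size alone | $T^{2/3}$ |
| Level, dispersion, or both | $T^{2/3}+S^{1/2}T^{1/2}$ |
| Market size together with level, dispersion, or both | $T^{2/3}+S^{3/7}T^{4/7}$ |

*Polynomial-time policies attain these rates. The terms involving $S$ are necessary even if the distribution of $\xi$ is known.*

**Interpreting the Regret:** Learning one fixed demand curve costs $T^{2/3}$ (Kleinberg and Leighton 2003), so resetting in each of $S$ equal seasons costs $S^{1/3}T^{2/3}$. The theorem shows that the firm needs to pay for the shape only once. It can absorb $T^{1/3}$ shocks to level and dispersion, or $T^{2/9}$ shocks of all three kinds, without changing the stationary rate.

The exponent $4/7$ arises because a change in market size can cancel the other shock near the optimal price. The only visible effect there is to move a narrow range of prices that earns an extra $\varepsilon$. Locating this range to within $\delta$ from distant prices costs $\delta^{-2}$, and searching what remains costs $\delta/\varepsilon^2$. The best choice of $\delta$ gives $\varepsilon^{-4/3}$ per season.

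### EC.1.2 Hidden Shocks and Covariates

For level and dispersion, no seasonal structure is needed. Let $\alpha_t=1$ and $(\mu_t,\sigma_t)=g(x_t)$, where $g$ is a fixed unknown member of a known class $\mathcal G$. The covariate $x_t$ is observed before pricing and may be chosen by an adversary who sees the past. Let $H(\varepsilon)$ be the logarithm of the $\varepsilon$-covering number of $\mathcal G$ in the norm $\sup_x\|g(x)\|_1$.

THEOREM EC.2. *For every $\varepsilon=2^{-L}$ with integer $L\ge2$, there is a policy that satisfies, for every $g\in\mathcal G$ and every distribution of $\xi$,*

$$\mathrm{Reg}_T\le CL^{C}\Big(\varepsilon T+\frac{1}{\varepsilon^2}+\frac{H(\varepsilon)}{\varepsilon}\Big). \tag{EC.2}$$

*In particular, a finite class admits regret $\tilde O(T^{2/3}+\sqrt{T\log|\mathcal G|})$.*

COROLLARY EC.1. *Up to logarithmic factors, the minimax regret is as follows.*

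| Behavior of $(\mu_t,\sigma_t)$ | Minimax regret |
|---|---|
| At most $S$ seasons with unknown dates | $T^{2/3}+\sqrt{ST}$ |
| Drift with total variation at most $W\in[1,T]$ | $W^{1/3}T^{2/3}$ |
| Affine in $d\le T$ covariates (worst covariate set) | $T^{2/3}+\sqrt{dT}$ |
| $\beta$-Hölder in $x\in[0,1]^d$ ($d,\beta$ fixed) | $T^{2/3}+T^{(d+\beta)/(d+2\beta)}$ |

**Discussion of Earlier Bounds:** When a Lipschitz reward curve may change freely, the optimal rates are $S^{1/3}T^{2/3}$ and $W^{1/4}T^{3/4}$ (Nguyen et al. 2025). Rates of the form $\sqrt{ST}$ and $W^{1/3}T^{2/3}$ are known for parametric demand (Keskin and Zeevi 2017, Jiang and Zhao 2026). Bastani et al. (2022) study transfer across parametric pricing experiments.

With covariates, constant dispersion and a Lipschitz noise distribution, Tullii et al. (2024) obtain $(dT)^{2/3}$ in the linear case and $T^{(d+2\beta)/(d+3\beta)}$ in the Hölder case. Gong et al. (2024) improve the former to $d^{1/3}T^{2/3}$ for i.i.d. covariates. For a linear level and arbitrary bounded noise, Xu and Wang (2022) obtain the exponent $3/4$ and Xu and Wang (2026) the exponent $2/3$. Zou et al. (2026) allow state-specific dispersion when the noise is smooth. For bounded nonnegative WTP, Corollary EC.1 improves these dimension-dependent and Hölder bounds to the optimal ones. It also allows discontinuous demand, unknown dispersion and adversarial covariates at the same time.

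## EC.2 Revenue Curves

Both upper bounds use revenue as a function of quantity (Bulow and Roberts 1989). For $q\in(0,1]$, let $Q(q)=\max\{u:\mathbb P(\xi\ge u)\ge q\}$ and $\pi(q)=\mu+\sigma Q(q)$. Then

$$D(p)\ge\alpha q\iff p\le\pi(q).$$

Set $\rho(q)=qQ(q)$ and $\rho(0)=0$. The revenue curve is

$$R(q)=\alpha q\pi(q)=\alpha\mu q+\alpha\sigma\rho(q). \tag{EC.3}$$

It is upper semicontinuous, and its maximum $V$ is the optimal revenue.

LEMMA EC.1. *Let $R,R'$ be the revenue curves of two seasons, and let $q_1\le q\le q_2$ and $\eta>0$.*

*(a) If $R(q)\le\min_iR(q_i)+\eta$, then $R'(q)\le\max_iR'(q_i)+4\eta$.*

*(b) If $R(q)\le\min_iR(q_i)-\eta$, then $R'(q)\le V'-\eta/4$.*

*Proof.* By (EC.3), the signed height of $R(q)$ above the chord from $q_1$ to $q_2$ is $\alpha\sigma$ times a number that does not depend on the season. Also $\alpha\sigma\in[\frac18,\frac12]$. □

## EC.3 Pricing Across Announced Seasons

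This section proves the upper bounds in Theorem EC.1. Kleinberg and Leighton (2003, Section 4) give an efficient policy with regret $\tilde O(T^{2/3})$ against the best fixed price, for any sequence of valuations in $[0,1]$ fixed in advance. This settles the first row, where the optimal price never changes.

For the other rows, fix $\varepsilon=2^{-L}$. In each season the policy runs stages $z=1,\frac12,\dots,\varepsilon$, and then posts the price found in the last stage. Stage $z$ uses precision $\eta=z/(100L)$ and a length $\delta$:

- If market size is fixed, take $\delta=z$ and $\hat\alpha=1$.
- Otherwise, let $\delta$ be the least power of two that is at least $z^{2/3}$. Post price zero $O(\delta^{-2}\log T)$ times to obtain $|\hat\alpha-\alpha|\le\delta$.

A *cell* is an interval $(i\delta,(i+1)\delta]\subseteq(0,1]$. We work on the event that all Hoeffding confidence intervals hold, which has probability at least $1-1/T$.

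### EC.3.1 Querying a Cell

LEMMA EC.2. *Given a cell and a number $v\ge V-5z$, there is a yes-or-no query with regret $\tilde O(\delta/z^2)$ and the following properties.*

*(a) It answers yes if $R(q)\ge v$ for some $q$ in the cell.*

*(b) If it answers yes, it returns a price with revenue at least $v-2\eta$. There is then a witness $q\in(0,1]$, within $8\delta$ of the cell, with $R(q)\ge v-2\eta$.*

*Proof.* If $v\le2\eta$, answer yes and return price zero. Otherwise consider each multiple $y\ge2\eta$ of $\eta$ that lies within $2\delta$ of $\hat\alpha$ times the cell and has $p=(v-\eta)/y\le1$. Post $p$ repeatedly. Reject once the upper confidence bound on $D(p)$ falls below $y$. Accept if the confidence interval first becomes shorter than $\eta$. Answer yes if some test accepts.

For (a), take $y=\lfloor\alpha q\rfloor_\eta$. Then $y\pi(q)\ge v-\eta$, so $p\le\pi(q)$, $D(p)\ge y$, and the test accepts. For (b), acceptance implies $D(p)\ge y-\eta$, and $q=(y-\eta)/\alpha$ is a witness.

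A test lasts $O(\log T/\max\{\eta,y-D(p)\}^2)$ rounds, each with regret at most $6z+(y-D(p))_+$. It therefore costs $\tilde O(1/z)$. There are $O(\delta/\eta)$ tests. □

### EC.3.2 Implementation

Fix an optimal quantity $q^*\in(0,1]$ for each season. Stage $z$ starts with a number $\hat v$ and an interval of cells $I$ such that

$$|\hat v-V|\le z,\quad q^*\in I,\quad R(q_\pm)\ge V-z \tag{EC.4}$$

for some $q_-\le\inf I+36L\delta$ and $q_+\ge\sup I-36L\delta$. For $z=1$, take $\hat v=0$ and $I=(0,1]$.

To *score* a cell, query it at every multiple of $\eta$ in $[\hat v-4z,\hat v+z]$. Its score is the largest value answered yes. If there is none, the cell is *low*. There are $O(L)$ possible scores. Every $q$ in a cell of score $v$ has $R(q)<v+\eta$, and every $q$ in a low cell has $R(q)\le V-2z$.

**Memory across seasons:** For each $z$, the policy keeps the binary tree of dyadic intervals whose leaves are the cells. A node $J$ may store a list $\mathcal L(J)$ of cells, and a leaf lists itself. A node is *interior* in the current stage if it lies in $I$ at distance at least $45L\delta$ from both ends.

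When the list of an interior node is first needed, it is built from the lists of its children:

1. Score every cell in the two lists, building those lists first if necessary.
2. For each score that occurs, find the leftmost and rightmost cells with that score.
3. List all cells within distance $8\delta$ of these extreme cells.

A completed list is kept for all later seasons. It has $O(L)$ cells, and all their points lie within $9L\delta$ of $J$. The construction follows the merge-and-reduce method of Bentley and Saxe (1980) and Agarwal et al. (2004).

LEMMA EC.3. *Let $J$ have height $h$ and a completed list. In every season with $q^*\in J$, some cell of $\mathcal L(J)$ contains a point $q$ with $R(q)\ge V-12h\eta$.*

*Proof.* The claim is clear for $h=0$. Otherwise let $q$ be the point supplied by the child containing $q^*$. Then $V-R(q)\le12L\eta<z/4$.

Consider the season in which $\mathcal L(J)$ was built. As $J$ was interior, $q$ lay between that season's $q_-$ and $q_+$. If its cell had been low, Lemma EC.1(b) would give $V-R(q)\ge z/4$. So the cell had a score $v$.

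If the cell was listed, we are done. If not, $q$ lay between the witnesses of the two extreme cells of score $v$. These witnesses belong to listed cells, and their revenues were at least that of $q$ minus $3\eta$. Lemma EC.1(a) shows that, in every season, one of them has revenue at least $R(q)-12\eta$. □

**One stage:** Any interval of cells $I'\subseteq I$ is a union of $O(L)$ leaves and interior nodes. Let $\mathcal L(I')$ be the union of their lists. Score $\mathcal L(I)$, and let $v'$ be the best score. Lemmas EC.2 and EC.3 give

$$V-13L\eta\le v'\le V+2\eta .$$

The price returned with this score has revenue at least $V-z/2$.

Call $I'$ *good* if scoring $\mathcal L(I')$ produces a score of at least $v'-15L\eta$. An interval containing $q^*$ is good. A good interval has a witness within $17L\delta$ of it whose revenue is at least $V-30L\eta\ge V-z/2$.

The empty prefix of $I$ is not good, while $I$ is good. Bisection therefore finds a cell such that the prefix ending with it is good and the prefix ending just before it is not. Then $q^*$ is not to the left of this cell. Moreover, some witness is at most $18L\delta$ to the right of the cell's left endpoint. Apply the same search to suffixes.

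Let the new $I$ run from the first cell found to the second, and set $\hat v=v'$. Since $\delta$ at most halves between stages, (EC.4) holds for stage $z/2$.

### EC.3.3 Regret Bound

Apart from building lists, a stage makes $O(L^4)$ queries. A build makes $O(L^2)$ queries. Each of the $O(1/\delta)$ nodes is completed at most once over the whole horizon, so completed builds at stage $z$ cost $\tilde O(z^{-2})$ in total. At most one build per season is interrupted.

Each season thus adds $\tilde O(z^{-\kappa})$ at stage $z$, including the estimate of $\alpha$. Here $\kappa=1$ if market size is fixed and $\kappa=4/3$ otherwise. Summing over stages,

$$\mathrm{Reg}_T\le\tilde O(\varepsilon^{-2}+S\varepsilon^{-\kappa})+\varepsilon T .$$

Taking $\varepsilon$ of order $\max\{T^{-1/3},(S/T)^{1/(1+\kappa)}\}$ gives the second and third rows. Every step takes polynomial time. □

## EC.4 Pricing under Hidden Shocks

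This section proves Theorem EC.2. The queries of Section EC.3 are no longer available, since demand may change with every consumer.

The policy instead forecasts the demand curve in such a way that no gambler from a fixed family can win much by betting against it. A gambler's winnings are bounded by its description length. One gambler knows the whole model, and it controls errors at prices that are tested often. A price that competes with $n$ others is tested $n$ times less often. It is controlled by a gambler with a description of length only $\tilde O(1/(n\varepsilon))$, which knows nothing about $g$ and infers the current shock from the forecast itself.

Forecasting against gamblers is due to Vovk et al. (2005), and we use it in a minimax form like that of Lee et al. (2022). Testing a price at a rate inverse to its estimated loss comes from Abe and Long (1999) and Foster and Rakhlin (2020).

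### EC.4.1 Implementation

**Forecasts and probes:** Prices are nonnegative multiples of $\varepsilon$. A *forecast* is a nonincreasing function $f$ from prices to $\{0,1/T,\dots,1\}$ that vanishes above price 1. Let $r=\max_ppf(p)$. A *scale* is a power of two in $[\varepsilon,1]$. For a scale $a$ and a multiple $y\in(0,1]$ of $a$, define the upper and lower *probes*

$$p^+(a,y)=\min\{p:f(p)\le y-a,\ p(y+100a)\ge r\},$$

$$p^-(a,y)=\max\{p:f(p)\ge y+a,\ p(y+100a)\ge r\}.$$

A lower probe need not exist. Whenever the right sides are defined, the definitions give

$$p^+(a,y)\le\frac r{y-a}+\varepsilon,\qquad p^+(a,y)\le p^-(a,y-2a)+\varepsilon. \tag{EC.5}$$

**Anchors and panels:** The pair $(a,j)$ is an *anchor* if $j\ge1000a$, its lower probe exists, and $a\,p^-(a,j)\ge\varepsilon$. Its *width* is $p^+(a,j)-p^-(a,j)\in[\varepsilon,2]$.

A *panel* is indexed by $(a,b,e,n)$, where $a,b$ are scales and $e\in[\varepsilon,2]$, $n\in[1,1/\varepsilon]$ are powers of two. There are $O(L^4)$ panels. The members of a panel are the anchors $(a,j)$ with $b\le j<2b$ and width at most $e$, ordered by $j$. Its *rim* consists of its $4n$ lowest and $4n$ highest members. Its *value* is $w=ra/b$. A member with $x=p^-(a,j)$ satisfies $xj\le r\le x(j+100a)$, so

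$$\varepsilon\le ax\le w\le3a. \tag{EC.6}$$

**Actions:** For each panel, each $j$ in its rim, and each probe $(a',y,\pm)$ of any scale with $|y-j|\le40a'$, create an action of weight $1/n$. For each upper probe with $y\le2000a'$, create a *basic* action of weight 1. Omit probes above price 1. The total weight is at most some $Z=O(L^5)$.

Given $f$, play each action with probability

$$\text{weight}\times\frac{\varepsilon}{Zd},\qquad d=|y-f(p)|\ge a',$$

where $p$ is its price. With the remaining probability, play a further action that posts a maximizer of $pf(p)$. Since $r-pf(p)\le p(y+100a'-f(p))\le101d$,

$$r-\mathbb E[pf(p)\mid f]\le101\varepsilon. \tag{EC.7}$$

**Choosing the forecast:** A *gambler* maps the covariate, forecast and action to a stake $\theta\in[-\frac12,\frac12]$. Its *gain* in round $t$ is the average of $\theta(D_t(p)-f(p))-\theta^2$ over the random action.

LEMMA EC.4. *Take a finite family of gamblers with a prefix-free binary code. Forecasts can be drawn so that every gambler with code length $\ell$ has expected total gain at most $\ell+1$.*

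*Proof.* Give that gambler initial wealth $2^{-\ell}$. After each round, multiply its wealth by $1+\theta(Y_t-f(p_t))$, where $Y_t$ indicates a purchase.

Let $\bar\theta$ be the wealth-weighted average stake. Consider the game in which we choose $f$, an opponent chooses a nonincreasing $[0,1]$-valued $D$ on the prices in $[0,1]$, and we pay the average of $\bar\theta(D(p)-f(p))$ over the action. The payoff is affine in $D$. Against a known $D$, rounding $D$ to a forecast pays at most $1/T$. By the minimax theorem, some distribution over forecasts pays at most $1/T$ against every $D$. Draw $f$ from it.

Expected total wealth at the end is then at most $(1+1/T)^T\le\exp(1)$. Now apply Jensen's inequality and $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$. □

### EC.4.2 The Gamblers

Let $\Gamma=C_0L^4$, where $C_0\ge104$ is fixed at the end. Other constants do not depend on $C_0$. The family has three kinds of gambler.

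**Revenue gambler:** This gambler stakes $-\varepsilon p$ on every action.

**Global gamblers:** Each is described by an element $(\tilde\mu,\tilde\sigma)$ of an $\varepsilon$-cover of $\mathcal G$ and a function $\tilde Q$ from $\mathcal Q=\{\varepsilon,2\varepsilon,\dots,1\}$ to $\mathcal Q\cup\{0\}$. Its code length is $O(H(\varepsilon)+L/\varepsilon)$. Let $\tilde\pi=\tilde\mu(x_t)+\tilde\sigma(x_t)\tilde Q$. It stakes $a/2$ on every upper probe with $\tilde\pi(y)\ge p^+(a,y)+2\varepsilon$. It stakes $-a/2$ on every lower probe with $\tilde\pi(y)<p^-(a,y)-2\varepsilon$.

**Local gamblers:** Each is described by:

- a sign and a panel $(a,b,e,n)$ with $n\ge128$;
- a set $\Lambda$ of multiples of $a$ in $(0,1]$, and a set $K\subseteq\mathcal Q$ of *targets*;
- nonincreasing values $\tilde Q\in\mathcal Q\cup\{0\}$ on $\Lambda$, on $K$, and on the multiples of $a$ in $(0,1]$ within $40a$ of $K$;
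- an interval graph on $\Lambda$ for each power of two $z\in[\varepsilon,48\Gamma]$, with a single graph for all $z\ge4$.

An interval graph is specified by the order of its endpoints. The code length is therefore $O(L^2(1+|\Lambda|+|K|))$.

A local gambler acts only if the panel has at least $2n$ members, exactly one of the $n$ lowest lies in $\Lambda$, and exactly one of the $n$ highest lies in $\Lambda$. Call these $j_1<j_2$. For $q$ between them, it picks $\lambda\in[0,1]$ with $\tilde Q(q)=\lambda\tilde Q(j_1)+(1-\lambda)\tilde Q(j_2)$ and sets

$$\hat\pi^\pm(q)=\lambda p^\pm(a,j_1)+(1-\lambda)p^\pm(a,j_2)\pm5\varepsilon .$$

It then examines, in a fixed order, the actions of its panel whose probes have scale $a$, its own sign, and $j_1<y<j_2$. It bets on the first one that qualifies.

A *plus* gambler stakes $w/8$ if $y=\lfloor k\rfloor_a$ for a target $k$ with $\hat\pi^-(k)\ge p^+(a,y)$, and

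$$f(p^+(a,y)+12\varepsilon)\ge y-40a. \tag{EC.8}$$

A *minus* gambler stakes $-w/8$ if $y$ is within $40a$ of a target, $\hat\pi^+(y)\le p^-(a,y)$, and $j_1,j_2$ are adjacent in the graph with $z\in[8\Gamma w,16\Gamma w)$.

This completes the policy. The rest of the section analyzes the gamblers whose descriptions are correct.

### EC.4.3 Correct Descriptions Are Short

From now on let $V=\max_{q\in\mathcal Q}R(q)$, which is within $\varepsilon$ of the optimal revenue. For $q\in\mathcal Q$ and $s\in[0,2]$, define the convex function

$$\phi_q(s)=\max_{q'\in\mathcal Q}\{sq'+\rho(q')\}-sq-\rho(q).$$

Then $V-R(q)=\sigma\phi_q(\mu/\sigma)$. Call $q,q'$ *$z$-compatible* if the intervals $\{\phi_q\le z\}$ and $\{\phi_{q'}\le z\}$ meet.

LEMMA EC.5. *There is a set $\mathcal K\subseteq\mathcal Q$, depending only on $Q$, with these properties.*

*(a) In every round, $R(k)\ge V-\varepsilon$ for some $k\in\mathcal K$.*

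*(b) If $k\in\mathcal K$ lies between $q_1,q_2\in\mathcal Q$, then $R(k)\ge\min_iR(q_i)$ in every round.*

*(c) Each $q\in\mathcal Q$ is $z$-compatible with $O(L+z/\varepsilon)$ elements of $\mathcal K$.*

*Proof.* Start with $s_0=0$. Choose $k_i$ with $\phi_{k_i}(s_i)=0$, and let $s_{i+1}$ be the first point of $(s_i,2]$ where $\phi_{k_i}=\varepsilon$. Stop if there is none. Then

$$(k_{i+1}-k_i)(s_{i+1}-s_i)\ge\varepsilon,$$

so the $k_i$ increase and the process ends. Let $\mathcal K=\{k_i\}$. Part (a) follows from the construction. Each $k_i$ maximizes $\rho$ plus a linear function, so $\rho(k_i)$ lies on or above every chord spanning it. This gives (b).

For (c), first fix $s$, and let $l$ be the last index with $s_l\le s$. If $i<l$, then $\phi_{k_i}(s)\ge(l-i)\varepsilon$. If $i>l$, integrating the derivative of $\phi_{k_i}$ gives

$$\phi_{k_i}(s)\ge\sum_{h=l+1}^{i-1}(s_{h+1}-s_h)(k_i-k_{h+1}).$$

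The lengths $s_{h+1}-s_h\in[\varepsilon,2]$ fall into $L+2$ dyadic classes. Every term except the last in its class is at least $\varepsilon/2$. Hence $O(L+z/\varepsilon)$ elements have $\phi_k(s)\le2z$.

Finally, $\phi_k-\phi_q$ is affine, hence monotone. If $k$ is $z$-compatible with $q$, it follows that $\phi_k\le2z$ at one of the two endpoints of $\{\phi_q\le z\}$. □

For each sign and panel, the *correct* local gambler uses $\tilde Q=\lfloor Q\rfloor_\varepsilon$ and the $z$-compatibility graphs. (These are complete for $z\ge4$.) Its targets are the elements of $\mathcal K$ that are $24\Gamma a$-compatible with at least $n/2$ multiples of $a$. Counting pairs with Lemma EC.5(c) gives $|K|\lesssim\Gamma/(n\varepsilon)$.

We average over $\Lambda$, including each multiple of $a$ independently with probability $1/n$. This averaging is part of the analysis only, so $\Lambda$ is independent of the play. The mean code length is $\tilde O(1/(n\varepsilon))$.

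Let $G_t^\pm$ be the sum over panels of $nZ/\varepsilon$ times the mean gain of the correct gambler of that sign. By Lemma EC.4,

$$\mathbb E\sum_tG_t^\pm\le\tilde O(\varepsilon^{-2}). \tag{EC.9}$$

An upper probe *fails* if $\pi(y)\ge p^+(a,y)+4\varepsilon$. A lower probe *fails* if $\pi(y)<p^-(a,y)-4\varepsilon$. Omitted probes never fail. Let $F(j)$ be the largest scale $a'$ of a failing probe with $|y-j|\le40a'$. Let $F_0$ be the largest scale of a failing basic probe. Each is zero if there is no such probe. Put

$$X=F_0+\sum_{\text{panels}}\frac1n\sum_{j\in\text{rim}}F(j).$$

The correct global gambler has $|\tilde\pi-\pi|\le2\varepsilon$, so it bets on every failing probe. Whenever it bets, $D(p)-f(p)$ has the sign of its stake and size at least $d$. Its gain is therefore at least $\varepsilon X/(4Z)$, and

$$\mathbb E\sum_tX_t\le\tilde O\big(H(\varepsilon)/\varepsilon+\varepsilon^{-2}\big). \tag{EC.10}$$

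### EC.4.4 Gains from a Missed Optimum

Fix a round and a forecast, and let $\Delta=(V-r)_+$. An anchor is *sound* if neither of its probes fails. Split $G^\pm=G^\pm_{\rm s}+G^\pm_{\rm u}$ according to whether $j_1,j_2$ are both sound or not. If both are sound, then

$$\hat\pi^-(q)\le\pi(q)<\hat\pi^+(q)\le\hat\pi^-(q)+e+10\varepsilon. \tag{EC.11}$$

Any bet then has the right sign, and its gain times $nZ/\varepsilon$ is at least $(wd/8-w^2/64)/d\ge w/16$. In particular, $G^\pm_{\rm s}\ge0$.

A *sighting* consists of an anchor $(a,i)$, a point $k\in\mathcal K$, and a probe $(a,y,\pm)$ with $|y-i|,|y-k|\le40a$, subject to the conditions below. Its value is $w=ra/b$, where $b$ is the scale with $b\le i<2b$. Write $\omega$ for the width of the anchor. We require $\Delta\le\Gamma w$ and $R(k)\ge r-w$, together with:

- for sign plus: $y=\lfloor k\rfloor_a$, (EC.8), and $\pi(k)\ge p^+(a,y)+2\omega+10\varepsilon$;
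- for sign minus: $\pi(y)\le p^-(a,y)-2\omega-10\varepsilon$.

LEMMA EC.6. *A sighting of sign $\pm$ and value $w$ implies $w\lesssim G^\pm_{\rm s}+X$.*

*Proof.* Take the power of two $e\in[\omega,2\omega)$. In the panels $(a,b,e,\cdot)$, let $m$ be the smaller of the numbers of members below and above $i$. The sighted probe fails, so $F(i)\ge a$. If $m<256$, then $i$ is in the rim for $n=64$, and $X\ge a/64\gtrsim w$.

Otherwise choose $n$ with $2n\le m<4n$. Then $i$ is in the rim. The $n$ lowest members lie below both $y$ and $k$, and the $n$ highest lie above them. If half of either group is unsound, then $X\ge a/2$ and we are done. So suppose at least half of each group is sound.

A sound member has $R(j)\ge j(p^-(a,j)-4\varepsilon)\ge r-104w$ by (EC.6). Thus $k$ and all sound members have $\phi(\mu/\sigma)\le8\Gamma w\le24\Gamma a$. Hence $k$ is a target, and any two sound members pass the adjacency test.

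With probability at least $1/36$ over $\Lambda$, the gambler selects two sound members. By (EC.11), the sighted probe then qualifies. The gambler therefore bets, and its scaled gain is at least $w/16$. □

LEMMA EC.7. *We have $\Delta\lesssim L\varepsilon+G^+_{\rm s}+X$.*

*Proof.* Assume $\Delta\ge100L\varepsilon$, and take $k\in\mathcal K$ with $R(k)\ge V-\varepsilon$. For $0\le m\le L+1$, put $u_m=\lfloor\pi(k)\rfloor_\varepsilon-12m\varepsilon$ and $A_m=k-f(u_m)$. Then $u_mA_m\ge ku_m-r\ge\Delta/2$, so $A_m\in[\varepsilon,1]$. Some $m\ge1$ therefore has $A_{m-1}\le2A_m$. Write $u=u_m$ and $A=A_m$.

Take the scale $a\in(A/16,A/8]$ and $y=\lfloor k\rfloor_a$. Then

$$ua>\Delta/32>3\varepsilon,\qquad uk>r,\qquad\pi(k)\ge u+12\varepsilon .$$

Both $p^+(a,y)$ and $p^+(a,y-4a)$ are at most $u$. Condition (EC.8) holds because $f(u+12\varepsilon)\ge k-2A$. The probe $(a,y,+)$ fails, so if $y\le2000a$, then $X\ge a\ge\Delta/32$.

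Suppose instead that $y>2000a$. Then $r\ge u(k-A)\ge0.99uk$. We find an anchor $(a,i)$ whose width satisfies

$$2\omega\le u-p^+(a,y)+2\varepsilon. \tag{EC.12}$$

*Case 1: some price $p$ has $f(p)\ge y-a$ and $p(y+96a)\ge r$.* Then $p\ge u/2$, so $y-2a$ and $y-4a$ are anchors at scale $a$. By (EC.5), their widths sum to at most $p^+(a,y-4a)-p^+(a,y)+2\varepsilon$. Take the narrower one.

*Case 2: there is no such price.* Then

$$p^+(a,y)\le\frac r{y+96a}+\varepsilon\le u-\frac{90ua}k+\varepsilon .$$

Take $i=\lfloor f(u)\rfloor_a-a>k-18a$. Its lower probe is at least $u$, so it is an anchor. By (EC.5), its upper probe is at most $u+20ua/k+\varepsilon$. This gives (EC.12).

In either case $w\ge ra/k\ge\Delta/33$ and $R(k)\ge r$. We have a plus sighting, and Lemma EC.6 applies. □

### EC.4.5 Losses from Unsound Anchors

Demand can jump, so a small error in locating the curve can cause a large betting loss. The minus gamblers are included to offset these losses. Let $N$ be the largest value of a minus sighting, or zero if there is none.

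LEMMA EC.8. *We have $-G^-_{\rm u}\lesssim\Gamma X$ and $-G^+_{\rm u}\lesssim X+L^4(N+\Delta/\Gamma)$.*

*Proof.* Consider a bet on a probe $(a,y,\pm)$ with price $p$, made with $j_1$ or $j_2$ unsound. Then $F=\max\{F(j_1),F(j_2)\}\ge a$. Let $B$ be the positive part of $f(p)-D(p)$ for a plus bet, and of $D(p)-f(p)$ for a minus bet. The loss times $nZ/\varepsilon$ is at most $(r/b)(B+a)$. Also $r/b\le3p\le3$, since $p(y+100a)\ge r$.

Each member is selected with probability at most $1/n$. The mean of $F$ over $\Lambda$, summed over panels, is therefore at most $X$. So it suffices to prove

$$B\lesssim\Gamma F\ \ \text{(minus)},\qquad\frac rbB\lesssim F+N+\frac\Delta\Gamma\ \ \text{(plus)}. \tag{EC.13}$$

We use two facts. Let $j\in\{j_1,j_2\}$, and let $a'>F$ be a scale. If $|q-j|\le39a'$ and $q>2a'$, then the upper probe at $\lfloor q\rfloor_{a'}$ does not fail. By (EC.5),

$$\pi(q)\le\frac r{q-2a'}+5\varepsilon. \tag{EC.14}$$

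If $j\ge2a'$, put $j'=\lfloor j\rfloor_{a'}-a'$. The lower probe $(a',j')$ exists, is at least $x=p^-(a,j)$, and does not fail. By (EC.6),

$$R(j')\ge(j-2a')(x-4\varepsilon)\ge r-54a'r/b. \tag{EC.15}$$

**Minus bets:** Let $q=D(p)$. We may assume $q\ge y$, and then $B\le q-y$.

First we show that $q\le j_2+200F$. Otherwise apply (EC.14) with $a'\in((q-j_2)/32,(q-j_2)/16]$. Since $q-2a'\ge y+175a$, this gives

$$p\le p\,\frac{y+100a}{y+175a}+5\varepsilon .$$

Hence $75pa\le5\varepsilon$, which contradicts $pa\ge w/3\ge\varepsilon/3$.

It remains to bound $q'-y$, where $q'=\min\{\lfloor q\rfloor_\varepsilon,j_2\}$. If $F>b/8$, then $q'\le16F$. Otherwise (EC.14) with $a'=2F$ gives $R(j_1),R(j_2)\le r+13Fr/b$. The two anchors are $16\Gamma w$-compatible, so between them $R$ exceeds its chord by at most $16\Gamma w$ on $\mathcal Q$. Therefore

$$pq'\le R(q')\le r+C\Gamma Fr/b\le p(y+100a+3C\Gamma F).$$

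This proves the first part of (EC.13).

**Plus bets:** Let $k$ be the target and $A=y-D(p)$, so that $B\le A_+$. We may assume $A>2^{20}F$. Take the scale $\bar a\in(A/8000,A/4000]$. Then $128F\le\bar a\le y/4000$. Put $y_0=\lfloor y-40a\rfloor_{\bar a}$ and $\bar y=y_0-5\bar a$.

By (EC.8), the lower probes at scale $\bar a$ for $y_0-\bar a$, $y_0-3\bar a$ and $\bar y$ exist and are at least $p+12\varepsilon$. The first two are anchors, since $\bar ap\ge\varepsilon$. By (EC.5), their widths sum to at most $p^-(\bar a,\bar y)-p-10\varepsilon$. Also $\pi(\bar y)<p$, because $D(p)<\bar y$. If $\omega$ is the smaller width, then

$$\pi(\bar y)\le p^-(\bar a,\bar y)-2\omega-10\varepsilon. \tag{EC.16}$$

Thus the probe $(\bar a,\bar y,-)$ fails. As $\bar a>F$, this forces $j_2-\bar y>40\bar a$. Since $k<\bar y+8\bar a$, we get $k<j_2-4F$. So $k$ lies between the points $j_1'$ and $j_2'$ of (EC.15) with $a'=2F$. Lemma EC.5(b) gives

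$$R(k)\ge r-108Fr/b\ge r-\bar w,$$

where $\bar w\ge r\bar a/b$ is the value associated with the narrower anchor.

If $\Delta\le\Gamma\bar w$, then (EC.16) is a minus sighting and $\bar w\le N$. Otherwise $\bar w<\Delta/\Gamma$. Since $(r/b)A\lesssim\bar w$, the second part of (EC.13) follows. □

### EC.4.6 Regret Bound

Lemmas EC.6–EC.8 give, in every round,

$$cN\le G^-+C\Gamma X,\qquad c\Delta\le G^++C\big(L\varepsilon+X+L^4N+L^4\Delta/\Gamma\big).$$

Choose $C_0$ so that the last term is at most $c\Delta/2$. Summing over rounds and using (EC.9) and (EC.10),

$$\mathbb E\sum_t\Delta_t\le\tilde O\big(\varepsilon T+\varepsilon^{-2}+H(\varepsilon)/\varepsilon\big).$$

The hidden factors are powers of $L$. Lemma EC.4, applied to the revenue gambler, gives

$$\mathbb E\sum_tp_t\big(f_t(p_t)-D_t(p_t)\big)\le\varepsilon T+C/\varepsilon .$$

The optimal revenue in round $t$ is at most $r_t+\Delta_t+\varepsilon$. Combining these bounds with (EC.7) proves Theorem EC.2. □

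## EC.5 Lower Bounds

Kleinberg and Leighton (2003, Section 4) construct, for each $T$, a finite family of WTP distributions on $[0,1]$ such that every policy has regret $\Omega(T^{2/3})$ on i.i.d. consumers from some member. Halving all valuations gives the $T^{2/3}$ term in our model. The remaining terms come from two constructions in which the firm knows the distribution of $\xi$.

### EC.5.1 Level or Dispersion

LEMMA EC.9. *There is a distribution of $\xi$ with the following property. Let $h\le c/\sqrt n$. If $\mu$ is uniform on $\{0,h\}$, or $\sigma$ is uniform on $\{\frac12,\frac{1-h}2\}$, then every policy has expected regret $\gtrsim nh$ in a season of length $n$.*

*Proof.* Let $\mathbb P(\xi/2\ge u)=\cos^2\psi(u)$. Here $\psi=0$ for $u\le0$, $\psi(u)=u$ on $[0,\frac14]$, and $\psi$ then rises with slope 20 until it reaches $\pi/2$, where it stays.

For $\mu\le\frac14$, the revenue $(\mu+u)\cos^2\psi(u)$ has derivative at least $\frac12$ for $u<\frac14$ and at most $-\cos\psi(u)$ for $u>\frac14$. The loss from a price is therefore at least a constant times its distance from the optimum. The same holds after rescaling by $1-h$. The two optimal prices differ by at least $h/4$, so at every price the two losses sum to at least $ch$.

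At every price, the two angles $\psi$ differ by $O(h)$. The Hellinger affinity of the two purchase distributions is the cosine of this difference. By induction, the affinity of the two histories is at least $\cos^n(Ch)\ge\frac12$. The two laws therefore share mass at least $\frac18$, and the claim follows. □

### EC.5.2 Market Size with a Second Shock

LEMMA EC.10. *Suppose market size varies together with level or with dispersion. For every $n$, there are a distribution of $\xi$ and a prior on the shock under which every policy has expected regret $\gtrsim n^{4/7}$ in a season of length $n$.*

*Proof.* Let $\varepsilon=c_1n^{-3/7}$ with $c_1$ small. Put $M=\lceil\varepsilon^{-1/3}\rceil$ and $\delta=M\varepsilon$, so that $\delta^2=O(\varepsilon^{4/3})$. Let $\chi$ be a nonincreasing $C^2$ function equal to 1 up to $\frac13$ and to 0 from $\frac25$ on. For $0\le i\le M$, define in the level case

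$$G(u)=\min\{1,e^{-4u}\}\chi(u),\qquad\bar D_i(p)=\tfrac34e^{-4\mu_i}G(p-\mu_i),\qquad\mu_i=2i\varepsilon .$$

In the dispersion case, let $G(0)=1$ and define

$$G(u)=\frac{1-(1-8u)_+^3}{24u}\chi(u),\qquad\bar D_i(p)=\frac3{4\lambda_i}G(p/\lambda_i),\qquad\lambda_i=1+16i\varepsilon .$$

Let $V_0=\max_pp\bar D_0(p)$ and $\gamma_i(p)=V_0-p\bar D_i(p)$. In both cases $\gamma_i\ge0$, $\bar D_0/2\le\bar D_i\le\frac34$, and

$$\big|\sqrt{\bar D_i}-\sqrt{\bar D_0}\big|\lesssim\delta,\qquad\big|\sqrt{\gamma_i}-\sqrt{\gamma_0}\big|\lesssim\delta. \tag{EC.17}$$

To see this, recall that a nonnegative function on the line with bounded second derivative has a Lipschitz square root. Applying this to $\chi$ gives the first bound. For the second bound in the level case, $\gamma_i=\gamma_0$ on $[\frac18,\frac13]$, and $\gamma_0\gtrsim1$ elsewhere. In the dispersion case, $\gamma_i(p)=\gamma_0(p/\lambda_i)$ and $\sqrt{\gamma_0}$ is Lipschitz.

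Now raise $G$ to the constant $G(\frac14)$ on $[\frac14,\frac14+\varepsilon]$. Let the result be the survival function of $\xi/2$ in the level case. In the dispersion case, let it be the survival function of $2\xi/5$, and take $\sigma=2\lambda_i/5$. The prior is uniform on $i\in\{1,\dots,M\}$.

The resulting demand $D_i$ exceeds $\bar D_i$ by $O(\varepsilon)$ on an interval $I_i$ and equals it elsewhere. The intervals $I_i$ are disjoint, and $\gamma_0\lesssim\delta^2$ on them. The right endpoint of $I_i$ earns at least $V_0+c\varepsilon$. By (EC.17), every price outside $I_i$ therefore has regret $\gtrsim\varepsilon+\gamma_0(p)$.

The Bernoulli divergence $\mathrm{kl}(\bar D_0,D_i)$ is at most a constant times $(\sqrt{\bar D_0}-\sqrt{D_i})^2$, because $\bar D_0/2\le D_i\le\frac34$. Where $\gamma_0\ge V_0/2$, use the first bound in (EC.17). Elsewhere price and demand are bounded below, and the second bound gives $|\bar D_i-\bar D_0|\lesssim\delta(\sqrt{\gamma_0}+\delta)$. Together,

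$$\mathrm{kl}(\bar D_0(p),D_i(p))\lesssim\varepsilon^2\mathbf 1\{p\in I_i\}+\delta^2\gamma_0(p)+\delta^4. \tag{EC.18}$$

Let $E_i$ be the event that $\sum_t\gamma_0(p_t)\le\varepsilon n$ and more than half of the prices lie in $I_i$. Outside $E_i$, the regret under $D_i$ is $\gtrsim\varepsilon n$.

Stop the history just before a price would take $\sum_t\gamma_0(p_t)$ above $\varepsilon n$. The stopped history determines every $E_i$. By (EC.18) and the chain rule, the divergence between its laws under $\bar D_0$ and $D_i$, averaged over $i$, is

$$\lesssim\varepsilon^2n/M+\delta^2\varepsilon n+\delta^4n\lesssim\varepsilon^{7/3}n=c_1^{7/3}.$$

The events $E_i$ are disjoint, so their average probability under $\bar D_0$ is at most $1/M$. For small $c_1$, Pinsker's inequality makes the average of $\mathbb P_i(E_i)$ at most $\frac12$. The expected regret is thus $\gtrsim\varepsilon n$. □

### EC.5.3 Derivation of Theorem EC.1 and Corollary EC.1

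Use $S$ seasons of length at least $n=\lfloor T/S\rfloor$ with independent shocks. Since the distribution of $\xi$ is known, earlier seasons carry no information about the current one. Lemmas EC.9 and EC.10 give regret $\gtrsim S\sqrt n$ and $\gtrsim Sn^{4/7}$, respectively. Together with Section EC.3, this proves Theorem EC.1. □

For the four classes in Corollary EC.1, standard covers give $H(\varepsilon)$ of order at most

$$S\log(T/\varepsilon),\qquad(W/\varepsilon)\log(T/\varepsilon),\qquad d\log(1/\varepsilon),\qquad\varepsilon^{-d/\beta}.$$

Optimizing (EC.2) gives the upper bounds.

For the lower bounds, suppose a class allows $\mu$ to equal $0$ or $h$ independently on $m$ blocks of $\lfloor T/m\rfloor$ rounds. With $h=c\sqrt{m/T}$, Lemma EC.9 gives regret $\gtrsim\sqrt{mT}$. For unknown dates, take $m=S$. For drift, take $m=\lceil W^{2/3}T^{1/3}\rceil$, so that $mh\le W$. For affine functions, take $m=d$ and use the unit vectors as covariates. For Hölder functions, use $m\asymp T^{d/(d+2\beta)}$ disjoint bumps of height $h$. □

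## EC.6 Computational Issues and Scope

The policy for announced seasons is efficient. The policy for hidden shocks solves a finite game in each round, but that game is exponentially large. Theorem EC.2 therefore determines what is statistically possible and leaves efficient implementation open. That policy also needs to know the class $\mathcal G$, for example through a bound on $S$ or $W$. No logarithmic factors have been optimized.

The upper bound in the last row of Theorem EC.1 measures market size by occasionally posting a price that every consumer in the market accepts. We have not determined the rate when such prices are forbidden, or when market size and a second parameter change at unknown dates.
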